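\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\R{\mathcal{R}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{\bf Quadratic convergence and finite termination of the proximal-proximal majorization-minimization algorithm for nonconvex tuning-free robust regression problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the proximal-proximal majorization-minimization (PPMM) algorithm of Tang, Wang and Jiang when the convex part of the regularizer is polyhedral. For the SCAD and MCP regularizers, we prove that the inexact algorithm converges Q-quadratically to a d-stationary point for all data, all initial points and all bounded positive proximal parameters. For any smooth concave part such that the objective is bounded below, the objective values converge Q-superlinearly, and the algorithm terminates finitely if infinitely many subproblems are solved exactly. Neither bounded iterates nor the Kurdyka-{\L}ojasiewicz (KL) property is assumed. If the concave part has a Lipschitz gradient, the iterates converge R-quadratically whenever the proximal parameters $\tau_k$ satisfy $\log(1/\tau_k)=o(2^k)$. Examples show that the quadratic rate is attained and that $o(2^k)$ cannot be replaced by $O(2^k)$. Among norms, the polyhedral ones are exactly those for which finite termination always holds.
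\end{abstract}

\section{Introduction}
\label{sec:intro}
Rank-based methods are a standard tool for sparse estimation under heavy-tailed noise. In the linear model $b=X\dot\beta+\varepsilon$, with response $b\in\R^n$ and design $X\in\R^{n\times p}$, Wang et al.\ \cite{WangPeng} proposed a tuning-free estimator of $\dot\beta$ built on the Wilcoxon loss
\[
h(y):=\frac{1}{n(n-1)}\sum_{1\le i<j\le n}|y_i-y_j| .
\]
To reduce the bias of the $\ell_1$ regularizer, this loss is combined with a nonconvex regularizer such as the smoothly clipped absolute deviation (SCAD) \cite{Fan2001} or the minimax concave penalty (MCP) \cite{Zhang2010}. The result is the difference-of-convex (DC) program
\begin{equation}\label{problem}
\min_{\beta\in\R^p}\Big\{g(\beta):=h(X\beta-b)+\lambda q_1(\beta)-q_2(\beta)\Big\},
\end{equation}
where $\lambda>0$, the functions $q_1,q_2:\R^p\to\R$ are convex, and $q_2$ is continuously differentiable. For SCAD and MCP, $q_1=\|\cdot\|_1$ and $\nabla q_2$ is piecewise affine.

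Tang, Wang and Jiang \cite{TWJ} introduced the proximal-proximal majorization-minimization (PPMM) algorithm for \eqref{problem}, building on \cite{TWST}. It linearizes $q_2$, adds two proximal terms with parameters $\tau_k$ and $\iota_k$, and solves each subproblem inexactly through its dual. Their main result \cite[Theorem 4.3]{TWJ} states that the iterates converge in either of two cases: some cluster point is isolated; or the iterates are bounded and, at every cluster point, $g$ has the Kurdyka-{\L}ojasiewicz (KL) property and $\nabla q_2$ is locally Lipschitz. The rate is expressed through a KL exponent that is left undetermined. Boundedness is a real issue here, since for SCAD and MCP the function $g$ is not coercive when $p>n$.

For problems of this type, the explicit rates that we know of are linear. The calculus of Li and Pong \cite{LiPong} gives the KL exponent $1/2$ for piecewise linear-quadratic models. The closest result is due to Zhang, Pan and Bi \cite{ZPB}, who proved linear convergence of a closely related proximal majorization-minimization method for piecewise linear-quadratic losses. They add a ridge term to force coercivity, solve the subproblems exactly and keep the proximal parameters away from zero.

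Faster convergence is known for several exact methods. Finite termination holds for the DC algorithm on polyhedral DC programs \cite{PhamLeThi}, for successive linearization of a concave function on a polyhedron \cite{Mangasarian}, and for the convex proximal point algorithm under weak sharp minima \cite{Ferris}; see \cite{CPQ} for a recent result on the sphere. Weak sharp minima also yield local quadratic convergence of the Gauss-Newton method \cite{BF95}. Bento et al.\ \cite{BMMN} obtain finite or superlinear convergence from KL exponents below $1/2$. Their framework needs a cluster point, a uniform sufficient decrease, and a bound on $\dist(0,\partial g(\beta^k))$ by the step length. The last bound can fail for the inexact PPMM algorithm (Example \ref{ex:quadratic}).

Our main contribution is an analysis of the inexact algorithm, with the accuracy criterion of \cite{TWJ}, that uses neither the KL property nor bounded iterates. We take $q_1$ polyhedral, as it is in every model computed in \cite{TWJ}, and $g$ bounded below. We prove the following.
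\begin{enumerate}[(1)]
\item For every $q_2$, the objective values converge Q-superlinearly. The iterates converge R-superlinearly to a d-stationary point if $\tau_k$ decays at most geometrically. They terminate finitely if infinitely many subproblems are solved exactly (Theorem \ref{thm:general}).
\item If $\nabla q_2$ is Lipschitz near the iterates, the values converge Q-quadratically. The iterates converge R-quadratically if $\log(1/\tau_k)=o(2^k)$, and Q-quadratically if $\inf_k\tau_k>0$ (Theorem \ref{thm:lip}).
\item If $\nabla q_2$ is piecewise affine, the parameters may decay arbitrarily fast, and
\[
\|\beta^{k+1}-\beta^\infty\|=O\big(\iota_k\|\beta^k-\beta^\infty\|^2\big).
\]
For SCAD and MCP this holds with no assumption on the data (Theorem \ref{thm:plq}).
\end{enumerate}
The limit is not assumed to be isolated or locally optimal. The proofs combine two classical ideas: Toland's duality for DC programs \cite{Toland}, and the weak sharpness of polyhedral minimization \cite{BF93,Hoffman}. We apply them at the cluster points of $\{\nabla q_2(\beta^k)\}$, a sequence that is automatically bounded.

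Section \ref{sec:prelim} recalls some convex analysis, and Section \ref{sec:bounds} derives two polyhedral error bounds. Section \ref{sec:ppmm} describes the algorithm and proves the convergence theorems. Section \ref{sec:examples} shows that the quadratic rate and the order $2^k$ are sharp, and that the polyhedrality of $q_1$ cannot be dropped.

\subsection{Additional notations}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|X\|$ for the spectral norm, $\mathbb{B}$ for the closed unit ball, and $x_+$ for the componentwise positive part of $x$. The normal cone to a convex set $Z$ at $z$ is $N_Z(z)$. The letter $C$ denotes a positive constant that may change between occurrences. It may depend on the problem and on the sequence under study, but not on $k$. For nonnegative sequences, $a_k=o(b_k)$ means that $a_k\le\epsilon_kb_k$ for large $k$ with $\epsilon_k\to0$.

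\section{Preliminaries}
\label{sec:prelim}
This section collects the definitions and standard facts that we need; see \cite{Rock70}.

The conjugate of a convex function $f:\R^p\to\R$ is the lower semicontinuous function $f^*(v):=\sup_x\{\langle v,x\rangle-f(x)\}$. We have $f(x)+f^*(v)\ge\langle v,x\rangle$, with equality if and only if $v\in\partial f(x)$. The minimizer and the minimum value of $f+\frac12\|\cdot-x\|^2$ are denoted by $\Prox_f(x)$ and $e_f(x)$. Thus $z=\Prox_f(x)$ if and only if $x-z\in\partial f(z)$. The Moreau envelope $e_f$ is convex, has a Lipschitz gradient, satisfies $e_f\le f$, and obeys
\begin{equation}\label{envelope}
\nabla e_f(z+v)=v\quad\mbox{whenever } v\in\partial f(z).
\end{equation}

We call $f:\R^p\to\R$ polyhedral if it is the maximum of finitely many affine functions. Such a function attains its infimum when the infimum is finite. Moreover, $\dom f^*$ is compact and $f^*$ is continuous relative to $\dom f^*$ \cite[Corollary 13.3.3 and Theorem 19.2]{Rock70}. A continuous map on $\R^p$ is piecewise affine if $\R^p$ is a finite union of polyhedra on each of which the map is affine. Such a map is globally Lipschitz. The loss $h$ is a polyhedral seminorm, so
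\begin{equation}\label{seminorm}
|h(y+r)-h(y)|\le h(r),\qquad\forall\ y,r\in\R^n .
\end{equation}

Let $P(\beta):=h(X\beta-b)+\lambda q_1(\beta)$, so that $g=P-q_2$. A point $\beta$ is d-stationary for \eqref{problem} if all directional derivatives of $g$ at $\beta$ are nonnegative. This is equivalent to $\nabla q_2(\beta)\in\partial P(\beta)$. We shall work with the nonnegative gaps
\[
E_1(\beta;v):=P(\beta)+P^*(v)-\langle v,\beta\rangle,\qquad
E_2(\beta;v):=q_2(\beta)+q_2^*(v)-\langle v,\beta\rangle .
\]
For $v\in\dom P^*\cap\dom q_2^*$, they link $g$ with its Toland dual objective $q_2^*-P^*$:
\begin{equation}\label{toland}
g(\beta)=E_1(\beta;v)-E_2(\beta;v)+q_2^*(v)-P^*(v).
\end{equation}

Let $x^k\to x^\infty$ and $\epsilon_k:=\|x^k-x^\infty\|$. The convergence is Q-superlinear if $\epsilon_{k+1}=o(\epsilon_k)$, and Q-quadratic if $\epsilon_{k+1}=O(\epsilon_k^2)$. It is R-superlinear if $\epsilon_k^{1/k}\to0$, and R-quadratic if $\epsilon_k\le\exp(-c2^k)$ for some $c>0$ and all large $k$. Eventually constant sequences have all four properties.

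\begin{lemma}\label{lem:steps}
If $\|x^{k+2}-x^{k+1}\|=o(\|x^{k+1}-x^k\|)$, then $\{x^k\}$ has a limit $x^\infty$ and, for large $k$,
\[
\tfrac12\|x^{k+1}-x^k\|\le\|x^k-x^\infty\|\le\tfrac32\|x^{k+1}-x^k\|.
\]
\end{lemma}
\begin{proof}
Eventually each step is at most one third as long as the previous one. Hence $\sum_{j>k}\|x^{j+1}-x^j\|\le\frac12\|x^{k+1}-x^k\|$ for large $k$, and the triangle inequality gives both bounds.
\end{proof}

\section{The polyhedral error bounds}
\label{sec:bounds}
Both estimates of this section come from the following theorem of Hoffman \cite{Hoffman}. It is important that the constant does not depend on the right-hand side.

\begin{proposition}\label{prop:hoffman}
For every matrix $A$ there is $\kappa>0$ such that, for every $c$ with $S:=\{z\mid Az\le c\}\neq\emptyset$ and every $x$, we have $\dist(x,S)\le\kappa\|(Ax-c)_+\|_\infty$.
\end{proposition}

The first estimate restates weak sharpness in terms of the gap $E_1$.

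\begin{lemma}\label{lem:sharp}
Let $q_1$ be polyhedral and $\bar v\in\dom P^*$. There is $\kappa=\kappa(\bar v)>0$ such that
\[
E_1(\beta;w)\ge(1-\kappa\|w-\bar v\|)\,E_1(\beta;\bar v),\qquad\forall\ \beta,w\in\R^p.
\]
\end{lemma}
\begin{proof}
The function $E_1(\cdot;\bar v)$ is polyhedral with infimum zero, so the set $\{z\mid E_1(z;\bar v)\le0\}$ is a nonempty polyhedron. By Proposition \ref{prop:hoffman}, it contains a point $z$ with $\|\beta-z\|\le\kappa E_1(\beta;\bar v)$. Since
$P^*(w)\ge\langle w,z\rangle-P(z)=P^*(\bar v)+\langle w-\bar v,z\rangle$,
we get $E_1(\beta;w)\ge E_1(\beta;\bar v)-\langle w-\bar v,\beta-z\rangle$. Now apply the Cauchy-Schwarz inequality.
\end{proof}

The second estimate adds a normality relation to Robinson's upper Lipschitz property \cite{Robinson} of $(\nabla q_2)^{-1}$.

\begin{lemma}\label{lem:normal}
Let $\nabla q_2$ be piecewise affine and let $\bar v$ lie in the closure of its range. Then $Z:=\{z\mid\nabla q_2(z)=\bar v\}$ is a nonempty polyhedron. There are $\delta,C>0$ such that every $\beta$ with $\|\nabla q_2(\beta)-\bar v\|\le\delta$ admits a point $z\in Z$ with
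\[
\|\beta-z\|\le C\|\nabla q_2(\beta)-\bar v\|,\qquad \nabla q_2(\beta)-\bar v\in N_Z(z).
\]
\end{lemma}
\begin{proof}
Let $D_1,\ldots,D_N$ be polyhedra that cover $\R^p$ and on which $\nabla q_2$ is affine. The images $\nabla q_2(D_i)$ are polyhedra and hence closed, so $Z\ne\emptyset$. The set $Z$ is convex, because it is the set of minimizers of $q_2-\langle\bar v,\cdot\rangle$. It is also the union of the polyhedra $Z\cap D_i$. Therefore it is a polyhedron \cite[Theorem 19.6]{Rock70}.

Take $\delta>0$ smaller than the distance from $\bar v$ to every image $\nabla q_2(D_i)$ that does not contain $\bar v$. If $\beta\in D_i$ and $\|\nabla q_2(\beta)-\bar v\|\le\delta$, then $Z\cap D_i\ne\emptyset$. Proposition \ref{prop:hoffman} gives $z\in Z\cap D_i$ with the stated distance bound. For $t\in(0,1]$ we have $\nabla q_2(z+t(\beta-z))-\bar v=t(\nabla q_2(\beta)-\bar v)$. The monotonicity of $\nabla q_2$ then yields
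\[
\langle\nabla q_2(\beta)-\bar v,\ z+t(\beta-z)-z'\rangle\ge0,\qquad\forall\ z'\in Z .
\]
Letting $t\downarrow0$ proves the inclusion.
\end{proof}

\section{The PPMM algorithm}
\label{sec:ppmm}
The algorithm of \cite{TWJ} has two stages. The first one only supplies an initial point, so we study the second one from an arbitrary $\beta^0$. Its $k$-th subproblem is
\begin{equation}\label{subproblem}
\min_{\beta\in\R^p}\Big\{P(\beta)-\langle\nabla q_2(\beta^k),\beta\rangle+\frac{\tau_k}{2}\|\beta-\beta^k\|^2+\frac{\iota_k}{2}\|X(\beta-\beta^k)\|^2\Big\},
\end{equation}
where $\tau_k$ and $\iota_k$ stand for $\tau_{2,k}$ and $\iota_{2,k}$ of \cite{TWJ}.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{{\bf Algorithm 1 (PPMM, Stage 2 \cite{TWJ}):} Choose $\beta^0\in\R^p$. For $k=0,1,\ldots$:
\begin{description}
\item[Step 1.] Choose $\tau_k>0$ and $\iota_k>0$.
\item[Step 2.] Compute an approximate dual solution $u^{k+1}\in\R^n$ of \eqref{subproblem} such that
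\begin{align*}
\beta^{k+1}&:=\Prox_{\tau_k^{-1}\lambda q_1}\big(\beta^k+\tau_k^{-1}(\nabla q_2(\beta^k)-X^Tu^{k+1})\big),\\
r^{k+1}&:=\Prox_{\iota_k^{-1}h}\big(X\beta^k-b+\iota_k^{-1}u^{k+1}\big)-X\beta^{k+1}+b
\end{align*}
satisfy
\begin{equation}\label{criterion}
2h(r^{k+1})+\iota_k\|r^{k+1}\|^2\le\frac{\iota_k}{2}\|X(\beta^{k+1}-\beta^k)\|^2 .
\end{equation}
\end{description}}}
\bigskip

The vector $r^{k+1}$ is the gradient of the dual objective at $u^{k+1}$, and \eqref{criterion} is condition (11) of \cite{TWJ}. An exact dual solution has $r^{k+1}=0$ and is always acceptable. The way in which $u^{k+1}$ is computed plays no role below. The following assumption is in force throughout this section.

\begin{assumption}\label{ass:basic}
The function $q_1$ is polyhedral, $g$ is bounded below, and $\{\tau_k\}$ and $\{\iota_k\}$ are bounded above.
\end{assumption}

The last requirement is automatic in \cite{TWJ}, where both sequences decrease.

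\subsection{The inexact subproblem}
We use the abbreviations
\begin{align*}
v^k&:=\nabla q_2(\beta^k), & w^k&:=v^k-\tau_kd^k-\iota_kX^T(Xd^k+r^{k+1}),\\
d^k&:=\beta^{k+1}-\beta^k, & s_k&:=\tau_k\|d^k\|^2+\tfrac{\iota_k}{4}\|Xd^k\|^2,\\
\mu_k&:=\tau_k+16\iota_k\|X\|^2, & P_k(\beta)&:=h(X\beta-b+r^{k+1})+\lambda q_1(\beta).
\end{align*}
As observed in \cite{TWJ}, an inexact step solves a perturbed problem exactly. We include the converse, which is needed in Section \ref{sec:examples}.

\begin{lemma}\label{lem:perturbed}
A pair $(\beta^{k+1},r^{k+1})$ is given by the two formulas of Step 2 for some $u^{k+1}$ if and only if $w^k\in\partial P_k(\beta^{k+1})$. Equivalently, $\beta^{k+1}$ minimizes
\[
f_k(\beta):=P_k(\beta)-\langle v^k,\beta\rangle+\frac{\tau_k}{2}\|\beta-\beta^k\|^2+\frac{\iota_k}{2}\|X(\beta-\beta^k)+r^{k+1}\|^2 .
\]
\end{lemma}
\begin{proof}
With $y:=X\beta^{k+1}-b+r^{k+1}$, the two formulas say that
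\[
v^k-X^Tu^{k+1}-\tau_kd^k\in\lambda\partial q_1(\beta^{k+1}),\qquad u^{k+1}-\iota_k(Xd^k+r^{k+1})\in\partial h(y).
\]
Such a vector $u^{k+1}$ exists if and only if $w^k\in X^T\partial h(y)+\lambda\partial q_1(\beta^{k+1})=\partial P_k(\beta^{k+1})$. This inclusion is the same as $0\in\partial f_k(\beta^{k+1})$.
\end{proof}

The next lemma strengthens the descent property \cite[Lemma 4.1]{TWJ} by retaining two gap terms.

\begin{lemma}\label{lem:descent}
For every $k$,
\begin{gather}
E_1(\beta^{k+1};w^k)\le2h(r^{k+1}),\qquad h(r^{k+1})\le\tfrac{\iota_k}{4}\|Xd^k\|^2\le s_k,\label{gapbound}\\
\|v^k-w^k\|^2\le\mu_ks_k,\qquad\langle v^k-w^k,d^k\rangle\ge s_k+2h(r^{k+1}),\label{vw}\\
g(\beta^k)-g(\beta^{k+1})\ge s_k+E_1(\beta^k;w^k)+E_2(\beta^{k+1};v^k).\label{descent}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{seminorm}, $|P_k-P|\le h(r^{k+1})$. Together with Lemma \ref{lem:perturbed}, this gives
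\[
P(\beta)\ge P(\beta^{k+1})+\langle w^k,\beta-\beta^{k+1}\rangle-2h(r^{k+1}),\qquad\forall\ \beta\in\R^p,
\]
which is the first part of \eqref{gapbound}. The second part follows from \eqref{criterion}.

Condition \eqref{criterion} also gives $\|r^{k+1}\|\le\|Xd^k\|$. Hence $\|v^k-w^k\|\le\tau_k\|d^k\|+2\iota_k\|X\|\|Xd^k\|$, which is at most $\sqrt{\mu_ks_k}$ by the Cauchy-Schwarz inequality. Using \eqref{criterion} once more,
\begin{align*}
\langle v^k-w^k,d^k\rangle-2h(r^{k+1})
&\ge\tau_k\|d^k\|^2+\iota_k\Big(\tfrac12\|Xd^k\|^2+\langle r^{k+1},Xd^k\rangle+\|r^{k+1}\|^2\Big)\\
&=s_k+\iota_k\big\|\tfrac12Xd^k+r^{k+1}\big\|^2 .
\end{align*}
This proves \eqref{vw}. Finally, since $E_2(\beta^k;v^k)=0$, the definitions of the gaps give
\[
g(\beta^k)-g(\beta^{k+1})=E_1(\beta^k;w^k)-E_1(\beta^{k+1};w^k)+E_2(\beta^{k+1};v^k)+\langle v^k-w^k,d^k\rangle .
\]
Substituting \eqref{gapbound} and \eqref{vw} yields \eqref{descent}.
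\end{proof}

\subsection{The convergence analysis for a general concave part}
By \eqref{descent}, the values $g(\beta^k)$ decrease to a finite limit $g_\infty$. Put $\Delta_k:=g(\beta^k)-g_\infty$. Then $s_k\le\Delta_k\to0$. Since $\{\mu_k\}$ is bounded, \eqref{gapbound} and \eqref{vw} imply
\begin{equation}\label{vanish}
h(r^{k+1})\to0,\qquad v^k-w^k\to0 .
\end{equation}
The following lemma is the core of the analysis. It does not require $\{\beta^k\}$ to have a cluster point.

\begin{lemma}\label{lem:key}
We have $\dom q_2^*\subseteq\dom P^*$, and $\{v^k\}$ is bounded. Let $\bar v$ be a cluster point of $\{v^k\}$. Then $\bar v\in\dom q_2^*$ and
\begin{equation}\label{split}
\Delta_k=E_1(\beta^k;\bar v)-E_2(\beta^k;\bar v),\qquad\forall\ k\ge0 .
\end{equation}
Moreover, let $t_k:=\kappa(\bar v)\|w^k-\bar v\|$, with $\kappa(\bar v)$ from Lemma \ref{lem:sharp}. Whenever $t_k\le\frac12$,
\begin{gather}
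\Delta_{k+1}\le4h(r^{k+1}),\label{key1}\\
\Delta_{k+1}+s_k+\tfrac12E_2(\beta^k;\bar v)\le t_k\Delta_k .\label{key2}
\end{gather}
\end{lemma}
\begin{proof}
From $q_2\le P-\inf g$ we get $q_2^*\ge P^*+\inf g$. Hence $\dom q_2^*$, which contains every $v^k$, lies in the compact set $\dom P^*$.

Let $v^k\to\bar v$ along a subsequence $\mathcal K$. By \eqref{toland} with $v=v^k$, we have $g(\beta^k)\ge q_2^*(v^k)-P^*(v^k)$. The function $q_2^*$ is lower semicontinuous, and $P^*$ is continuous relative to its domain. Passing to the limit along $\mathcal K$ gives
\[
g_\infty\ge q_2^*(\bar v)-P^*(\bar v),
\]
and in particular $\bar v\in\dom q_2^*$.

If $t_k\le\frac12$, Lemma \ref{lem:sharp} and \eqref{gapbound} give $E_1(\beta^{k+1};\bar v)\le2E_1(\beta^{k+1};w^k)\le4h(r^{k+1})$. By \eqref{toland},
\[
g(\beta^{k+1})\le4h(r^{k+1})+q_2^*(\bar v)-P^*(\bar v).
\]
In view of \eqref{vanish}, this holds for all large $k\in\mathcal K$, and in the limit we obtain $g_\infty=q_2^*(\bar v)-P^*(\bar v)$. This proves \eqref{split} and \eqref{key1}.

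Finally, \eqref{descent}, Lemma \ref{lem:sharp} and \eqref{split} give
\[
\Delta_k-\Delta_{k+1}-s_k\ge E_1(\beta^k;w^k)\ge(1-t_k)E_1(\beta^k;\bar v)=(1-t_k)\big(\Delta_k+E_2(\beta^k;\bar v)\big).
\]
For $t_k\le\frac12$, this implies \eqref{key2}.
\end{proof}

Our first convergence theorem needs no regularity of $\nabla q_2$ beyond continuity.

\begin{theorem}\label{thm:general}
Let Assumption \ref{ass:basic} hold and let $\{\beta^k\}$ be generated by Algorithm 1.
\begin{enumerate}[(a)]
\item We have $\Delta_{k+1}+s_k=o(\Delta_k)$, and \eqref{key1} holds for all large $k$. In particular, $\{g(\beta^k)\}$ converges Q-superlinearly.
\item If $h(r^{k+1})=0$ for infinitely many $k$, then $\{\beta^k\}$ is eventually constant.
\item If $\log(1/\tau_k)=O(k)$, then $\{\beta^k\}$ converges R-superlinearly.
\item If $\iota_k=O(\tau_{k+1})$, then $\{\beta^k\}$ converges Q-superlinearly.
\item Whenever $\{\beta^k\}$ converges, its limit is a d-stationary point of \eqref{problem}.
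\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix $\epsilon>0$. Suppose that, for infinitely many $k$, either \eqref{key1} or the inequality $\Delta_{k+1}+s_k\le\epsilon\Delta_k$ fails. Among these indices choose a subsequence along which $v^k$ converges to some $\bar v$. By \eqref{vanish}, $t_k\to0$ along it, and this contradicts Lemma \ref{lem:key}.

(b) By (a), $\Delta_m=0$ for some $m$. Then $\tau_k\|d^k\|^2\le s_k\le\Delta_k=0$ for all $k\ge m$.

(c) Part (a) gives $\Delta_k^{1/k}\to0$, and $\tau_k^{-1/k}$ is bounded by hypothesis. Since $\|d^k\|^2\le\Delta_k/\tau_k$, we get $\|d^k\|^{1/k}\to0$. Hence $\sum_k\|d^k\|<\infty$ and $(\sum_{j\ge k}\|d^j\|)^{1/k}\to0$.

(d) By (a) and \eqref{gapbound}, for large $k$,
\begin{equation}\label{valuestep}
\Delta_{k+1}\le4h(r^{k+1})\le\iota_k\|X\|^2\|d^k\|^2 .
\end{equation}
Also $\tau_{k+1}\|d^{k+1}\|^2\le s_{k+1}=o(\Delta_{k+1})$. Therefore $\|d^{k+1}\|=o(\|d^k\|)$, and Lemma \ref{lem:steps} applies.

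(e) If $\beta^k\to\beta^\infty$, then $w^k\to\nabla q_2(\beta^\infty)$ and $E_1(\beta^{k+1};w^k)\to0$ by \eqref{gapbound} and \eqref{vanish}. Lower semicontinuity gives $E_1(\beta^\infty;\nabla q_2(\beta^\infty))=0$, that is, $\nabla q_2(\beta^\infty)\in\partial P(\beta^\infty)$.
\end{proof}

The rate becomes quadratic under a Lipschitz condition along the iterates.

\begin{assumption}\label{ass:lip}
There are $L,\delta>0$ such that, for all large $k$, $\nabla q_2$ is Lipschitz with modulus $L$ on $\beta^k+\delta\mathbb{B}$.
\end{assumption}

\begin{remark}
Assumption \ref{ass:lip} holds if $\nabla q_2$ is globally Lipschitz. By compactness of the set of cluster points, it also holds if $\{\beta^k\}$ is bounded and $\nabla q_2$ is Lipschitz near each cluster point. So it follows from condition (II) of \cite[Theorem 4.3]{TWJ} with the KL requirement deleted. In cases (c) and (d) of Theorem \ref{thm:general}, it is enough that $\nabla q_2$ be locally Lipschitz.
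\end{remark}

\begin{theorem}\label{thm:lip}
Let Assumptions \ref{ass:basic} and \ref{ass:lip} hold. Then $\{v^k\}$ has a limit $\bar v$ and, for large $k$,
\begin{equation}\label{quad}
\Delta_{k+1}+s_k+E_2(\beta^k;\bar v)+\|v^k-\bar v\|^2\le C\Delta_k^2 .
\end{equation}
In particular, $\{g(\beta^k)\}$ converges Q-quadratically. If also $\log(1/\tau_k)=o(2^k)$, then $\{\beta^k\}$ converges R-quadratically to a d-stationary point $\beta^\infty$ and, for large $k$,
\begin{equation}\label{quaditer}
\|\beta^{k+1}-\beta^\infty\|\le C\,\frac{\iota_k}{\sqrt{\tau_{k+1}}}\,\|\beta^k-\beta^\infty\|^2 .
\end{equation}
Thus the iterates converge Q-quadratically if $\inf_k\tau_k>0$.
\end{theorem}
\begin{proof}
Enlarge $L$ so that $L\delta$ is at least the diameter of $\dom P^*$, and let $v\in\dom q_2^*$. The function $E_2(\cdot;v)$ is nonnegative and has gradient $v^k-v$ at $\beta^k$. The point $\beta^k-L^{-1}(v^k-v)$ lies in $\beta^k+\delta\mathbb{B}$. So, for all $k$ beyond an index that does not depend on $v$,
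\begin{equation}\label{cocoercive}
0\le E_2\big(\beta^k-L^{-1}(v^k-v);v\big)\le E_2(\beta^k;v)-\frac{1}{2L}\|v^k-v\|^2 .
\end{equation}
Apply this at the index $k+1$ with $v=v^k$. By \eqref{descent},
\[
\|v^{k+1}-v^k\|^2\le2LE_2(\beta^{k+1};v^k)\le2L\Delta_k .
\]
Theorem \ref{thm:general}(a) shows that $\sum_k\sqrt{\Delta_k}<\infty$, so $v^k$ converges to some $\bar v$.

Now $t_k\to0$ along the whole sequence, and \eqref{key2} holds for all large $k$. By \eqref{vw}, \eqref{cocoercive} with $v=\bar v$, and \eqref{key2},
\[
t_k^2\le2\kappa(\bar v)^2\big(\|w^k-v^k\|^2+\|v^k-\bar v\|^2\big)\le C\big(s_k+\tfrac12E_2(\beta^k;\bar v)\big)\le Ct_k\Delta_k .
\]
Hence $t_k\le C\Delta_k$. Inserting this into \eqref{key2} and using \eqref{cocoercive} again, we obtain \eqref{quad}.

Since $\Delta_k\to0$, \eqref{quad} gives $\Delta_k\le\exp(-2c2^k)$ for some $c>0$ and all large $k$. It also gives $\|d^k\|\le C\tau_k^{-1/2}\Delta_k$. If $\log(1/\tau_k)=o(2^k)$, then $\|d^k\|\le\exp(-c2^k)$ for large $k$. So $\{\beta^k\}$ converges R-quadratically, and its limit is d-stationary by Theorem \ref{thm:general}(e). By \eqref{valuestep},
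\[
\|d^{k+1}\|\le C\tau_{k+1}^{-1/2}\Delta_{k+1}\le C\iota_k\tau_{k+1}^{-1/2}\|d^k\|^2 .
\]
Because $\tau_{k+1}^{-1/2}\|d^k\|\to0$, Lemma \ref{lem:steps} applies and yields \eqref{quaditer}.
\end{proof}

\subsection{The convergence analysis for the SCAD and MCP regularizers}
For these regularizers, $q_1=\|\cdot\|_1$ and $q_2(\beta)=\sum_{i=1}^p\phi(\beta_i)$, where $\phi(0)=0$ and
\begin{equation}\label{scad}
\phi'(t)=\begin{cases}
\sign(t)\min\{\lambda,\ (|t|-\lambda)_+/(a-1)\}&\mbox{for SCAD, } a>2,\\
\sign(t)\min\{\lambda,\ |t|/a\}&\mbox{for MCP, } a>0 .
\end{cases}
\end{equation}
Thus $q_1$ is polyhedral, $g\ge0$ and $\nabla q_2$ is piecewise affine. With this structure we can bound the steps without dividing by $\tau_k$.

\begin{theorem}\label{thm:plq}
Let Assumption \ref{ass:basic} hold and let $\nabla q_2$ be piecewise affine. Then every sequence $\{\beta^k\}$ generated by Algorithm 1 converges to a d-stationary point $\beta^\infty$ of \eqref{problem}. There are $C_1,C_2>0$ such that, for large $k$,
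\begin{equation}\label{mainrate}
\|\beta^{k+1}-\beta^\infty\|\le C_1h(r^{k+1})\le C_2\,\iota_k\|\beta^k-\beta^\infty\|^2 .
\end{equation}
For SCAD and MCP, this holds for all $X$, $b$, $\lambda>0$ and $\beta^0$, and for all bounded positive sequences $\{\tau_k\}$ and $\{\iota_k\}$.
\end{theorem}
\begin{proof}
Assumption \ref{ass:lip} holds, so $v^k\to\bar v$ and \eqref{quad} is available. Let $k$ be large throughout. We shall prove that
\begin{equation}\label{stepbound}
\|d^k\|\le C\Delta_k .
\end{equation}

We first construct a polyhedron of comparison points. Write the set $Z$ of Lemma \ref{lem:normal} as $\{z\mid\langle c_j,z\rangle\le\alpha_j,\ j\in J\}$, with $J$ finite and possibly empty. That lemma and \eqref{quad} give $z^k\in Z$ with $\|\beta^k-z^k\|\le C\Delta_k$ and $v^k-\bar v\in N_Z(z^k)$. Hence $v^k-\bar v$ is a nonnegative combination of the vectors $c_j$ with $j\in J_k:=\{j\mid\langle c_j,z^k\rangle=\alpha_j\}$. Let $S_k$ be the set of all $\beta$ such that
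\[
P_k(\beta)-P_k(\beta^{k+1})\le\langle\bar v,\beta-\beta^{k+1}\rangle,\qquad\langle c_j,\beta-\beta^{k+1}\rangle\ge0\quad(j\in J_k).
\]
It contains $\beta^{k+1}$. For $\beta\in S_k$, Lemma \ref{lem:perturbed} gives
\[
\langle w^k,\beta-\beta^{k+1}\rangle\le P_k(\beta)-P_k(\beta^{k+1})\le\langle\bar v,\beta-\beta^{k+1}\rangle\le\langle v^k,\beta-\beta^{k+1}\rangle .
\]
Therefore
\begin{equation}\label{vi}
\langle v^k-w^k,\beta-\beta^{k+1}\rangle\ge0,\qquad\forall\ \beta\in S_k .
\end{equation}

Next we show that $S_k$ is close to $\beta^k$. The function $P_k$ is a maximum of finitely many affine functions whose gradients do not depend on $k$. So $S_k$ is defined by a linear system whose matrix belongs to a fixed finite family. The point $\beta^k$ violates each inequality of this system by at most $C\Delta_k$. Indeed, by \eqref{seminorm}, \eqref{split}, \eqref{gapbound} and \eqref{quad},
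\begin{align*}
P_k(\beta^k)-P_k(\beta^{k+1})+\langle\bar v,d^k\rangle
&\le E_1(\beta^k;\bar v)-E_1(\beta^{k+1};\bar v)+2h(r^{k+1})\\
&\le\Delta_k+E_2(\beta^k;\bar v)+2s_k\le C\Delta_k .
\end{align*}
For $j\in J_k$ we have $\langle c_j,z^{k+1}-z^k\rangle\le0$, so
\[
\langle c_j,d^k\rangle\le\langle c_j,\beta^{k+1}-z^{k+1}\rangle+\langle c_j,z^k-\beta^k\rangle\le C\Delta_k .
\]
Proposition \ref{prop:hoffman} now provides $\beta'\in S_k$ with $\|\beta'-\beta^k\|\le C\Delta_k$.

The point $\beta'$ controls $Xd^k$. By \eqref{vw} and \eqref{vi},
\[
s_k\le\langle v^k-w^k,d^k\rangle\le\langle v^k-w^k,\beta'-\beta^k\rangle\le C\sqrt{\mu_ks_k}\,\Delta_k ,
\]
so $s_k\le C\mu_k\Delta_k^2$. On the other hand,
\[
\mu_k\|Xd^k\|^2\le\|X\|^2\big(\tau_k\|d^k\|^2+16\iota_k\|Xd^k\|^2\big)\le64\|X\|^2s_k .
\]
The factor $\mu_k$ cancels, and we get $\|Xd^k\|\le C\Delta_k$.

To control $d^k$ itself, add the equation $X\beta=X\beta^{k+1}$ to the system that defines $S_k$. The new system is still solved by $\beta^{k+1}$, and by the last estimate $\beta^k$ violates it by at most $C\Delta_k$. Proposition \ref{prop:hoffman} gives $\beta''\in S_k$ with $X\beta''=X\beta^{k+1}$ and $\|\beta''-\beta^k\|\le C\Delta_k$. At $\beta=\beta''$, inequality \eqref{vi} reduces to $\tau_k\langle d^k,\beta''-\beta^{k+1}\rangle\ge0$. Thus $\|d^k\|^2\le\langle d^k,\beta''-\beta^k\rangle$, and \eqref{stepbound} follows.

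Finally, \eqref{stepbound} and \eqref{valuestep} show that $d^k\to0$ and
\[
\|d^{k+1}\|\le C\Delta_{k+1}\le4Ch(r^{k+1})\le C\iota_k\|X\|^2\|d^k\|^2 .
\]
Lemma \ref{lem:steps} gives the convergence and \eqref{mainrate}. The limit is d-stationary by Theorem \ref{thm:general}(e).
\end{proof}

\begin{remark}
The proofs use only that $h$ is a polyhedral seminorm. All three theorems therefore hold for the least absolute deviation loss as well.
\end{remark}

\section{Examples}
\label{sec:examples}
In this section, we test how far the theorems can be pushed. By Lemma \ref{lem:perturbed}, a sequence is a possible run of Algorithm 1 exactly when each $\beta^{k+1}$ minimizes $f_k$ and \eqref{criterion} holds.

\subsection{The quadratic rate}
\begin{example}\label{ex:quadratic}
Take SCAD or MCP as in \eqref{scad}, with $n=2$, $p=1$, $X=(1,-1)^T$ and $b=b_0X$, where $b_0>a\lambda$. For $\beta\ge a\lambda$, the function $g$ equals $|\beta-b_0|$ plus a constant. Let $\tau_k,\iota_k\in(0,1]$ be arbitrary, let $0<\epsilon_0\le\frac14$, and define
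\[
\epsilon_{k+1}:=\tfrac14\iota_k\epsilon_k^2,\qquad\beta^k:=b_0+\epsilon_k,\qquad r^{k+1}:=-\epsilon_{k+1}X .
\]
Then $P_k(\beta)=|\beta-\beta^{k+1}|+\lambda|\beta|$ and $v^k=\lambda$, so
\[
w^k=\lambda+\tau_k(\epsilon_k-\epsilon_{k+1})+2\iota_k\epsilon_k\in[\lambda-1,\lambda+1]=\partial P_k(\beta^{k+1}).
\]
Since $\epsilon_{k+1}\le\epsilon_k/16$, we also have
\[
2\epsilon_{k+1}+2\iota_k\epsilon_{k+1}^2\le3\epsilon_{k+1}=\tfrac34\iota_k\epsilon_k^2\le\iota_k(\epsilon_k-\epsilon_{k+1})^2,
\]
which gives \eqref{criterion}. Hence $\{\beta^k\}$ is a run of Algorithm 1 with
$|\beta^{k+1}-b_0|=\frac14\iota_k|\beta^k-b_0|^2$.
Both the exponent $2$ and the factor $\iota_k$ in \eqref{mainrate} are therefore optimal.
\end{example}

In this example $g$ has KL exponent $0$ at $b_0$, but the sequence does not terminate, and $\dist(0,\partial g(\beta^k))=1$ for all $k$. So the finite termination stated in \cite[Theorem 4.3(a)]{TWJ}, and the subgradient bound (iii) in its proof, do not hold for all residuals allowed by \eqref{criterion}.

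\subsection{The decay of the proximal parameters}
\begin{example}\label{ex:diverge}
Let $n=p=2$, $\lambda=\frac12$, $q_1=\|\cdot\|_1$, $X=\mathrm{diag}(2,-2)$ and $b=(2,-2)^T$. In the coordinates $\xi:=\beta_1-\beta_2$ and $\zeta:=\beta_1+\beta_2-2$, we have $X\beta-b=(\xi+\zeta,\xi-\zeta)^T$ and $h(X\beta-b)=|\zeta|$. Define
\[
\psi(\xi,\zeta):=\max_{|t|\le1/4}\big\{t|t|\xi+t\zeta-2t^2\big\},\qquad q_2(\beta):=e_\psi(\xi,\zeta).
\]
The function $q_2$ is convex and semialgebraic, and its gradient is globally Lipschitz. Since $q_2\le\frac1{16}|\xi|+\frac14|\zeta|$ and $\|\beta\|_1\ge|\xi|$, we have $g\ge\frac7{16}|\xi|+\frac34|\zeta|$. Thus $g$ is coercive.

Let $\theta_0:=\frac18$, $\theta_{k+1}:=\theta_k^2/32$ and $\ell_k:=2-\theta_k^2-\theta_{k+1}^2\in[\frac32,2)$. Define $\beta^k$, the residuals and the parameters by
\[
(\xi_k,\zeta_k):=(-1)^k(\theta_k^2-1,\ 7\theta_k),\qquad r^{k+1}:=(-\zeta_{k+1},\zeta_{k+1})^T,\qquad\tau_k=\iota_k:=\frac{2\theta_k^2}{5\ell_k}.
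\]
The parameters decrease strictly, are smaller than $1/100$, and satisfy $\log(1/\tau_k)=O(2^k)$.

At the point $(-1,6\theta_k)$, the expression maximized in $\psi$ equals $6\theta_kt-3t^2$ for $t\ge0$ and is negative for $t<0$. Its maximizer is $t=\theta_k$, so $(\theta_k^2,\theta_k)\in\partial\psi(-1,6\theta_k)$. Since $\psi$ is even, \eqref{envelope} gives
$\nabla e_\psi(\xi_k,\zeta_k)=(-1)^k(\theta_k^2,\theta_k)$.

Both components of $\beta^{k+1}$ are positive, because $|\xi_{k+1}|+|\zeta_{k+1}|<2$. Near $\beta^{k+1}$, the function $f_k$ therefore equals, up to a constant,
\[
|\zeta-\zeta_{k+1}|+\frac{\zeta}{2}-(-1)^k(\theta_k^2\xi+\theta_k\zeta)+\frac{5\tau_k}{4}(\xi-\xi_k)^2+\frac{\tau_k}{4}(\zeta-\zeta_k)^2+\tau_k(\zeta-\zeta_k-\zeta_{k+1})^2 .
\]
At $(\xi_{k+1},\zeta_{k+1})$ its derivative in $\xi$ vanishes, because $\xi_{k+1}-\xi_k=(-1)^k\ell_k$. The derivative in $\zeta$ of the smooth terms has absolute value at most $\frac12+\frac18+3\tau_k<1$. Hence $\beta^{k+1}$ minimizes the convex function $f_k$. Condition \eqref{criterion} holds as well:
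\[
2h(r^{k+1})+\iota_k\|r^{k+1}\|^2=14\theta_{k+1}+98\iota_k\theta_{k+1}^2\le\tfrac{15}{32}\theta_k^2\le\iota_k\ell_k^2\le\frac{\iota_k}{2}\|Xd^k\|^2 .
\]
So $\{\beta^k\}$ is a run of Algorithm 1. It has the two cluster points $(\frac12,\frac32)$ and $(\frac32,\frac12)$.
\end{example}

Consequently, $o(2^k)$ cannot be replaced by $O(2^k)$ in Theorem \ref{thm:lip}, and Theorem \ref{thm:plq} does not extend to semialgebraic Lipschitz gradients. The run is bounded, its cluster points are isolated, and its parameters follow the update rule of \cite{TWJ}. Hence the convergence assertion of \cite[Theorem 4.3]{TWJ} also needs some restriction on the proximal parameters.

\subsection{The polyhedrality of the regularizer}
The last result is a converse to Theorem \ref{thm:general}(b). It uses a theorem of Klee \cite{Klee}: a convex body is a polytope if all its two-dimensional sections through one interior point are polygons.

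\begin{proposition}\label{prop:converse}
Let $\lambda>0$ and let $q_1$ be a norm on $\R^p$ that is not polyhedral. Then there are $X$, $b$, $\beta^0$ and a linear function $q_2$ such that $g\ge0$ and, for any positive parameters, Algorithm 1 with $r^{k+1}\equiv0$ satisfies $\beta^{k+1}\ne\beta^k$ for all $k$.
\end{proposition}
\begin{proof}
By Klee's theorem, the restriction of $q_1$ to some two-dimensional subspace is not polyhedral. This plane contains orthonormal vectors $z$ and $\omega$ such that $t\mapsto q_1(z+t\omega)$ is not affine on any interval $[0,\delta]$ with $\delta>0$. Otherwise, by homogeneity and the compactness of the circle, the plane would be covered by finitely many sectors on which $q_1$ is linear.

Choose $v\in\lambda\partial q_1(z)$ with $\langle v,\omega\rangle=\lambda q_1'(z;\omega)$, and put $q_2:=\langle v,\cdot\rangle$. The function $\lambda q_1-q_2$ is nonnegative, vanishes at $z$ and has a Lipschitz modulus $L$. Its restriction $\chi(t):=(\lambda q_1-q_2)(z+t\omega)$ is convex, with $\chi(0)=\chi'_+(0)=0$ and $\chi(t)>0$ for $t>0$.

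Let $n:=p+1$ and $M>n(n-1)L$. Let $X$ be the matrix $M(I_p-\omega\omega^T)$ with a zero row appended, and let $b:=Xz$. Then $h(X\beta-b)$ vanishes on the line $\Lambda:=z+\R\omega$, and it exceeds $L\dist(\beta,\Lambda)$ off this line. Projecting a point $\beta\notin\Lambda$ onto $\Lambda$ therefore strictly decreases $g$. If $\beta^k\in\Lambda$, it increases neither proximal term in \eqref{subproblem}.

Starting from $\beta^0:=z+\omega$, we thus have $\beta^k=z+\sigma_k\omega$, where $\sigma_{k+1}$ minimizes $\chi(t)+\frac{\tau_k}{2}(t-\sigma_k)^2$. If $\sigma_k>0$, this function has a negative right derivative at $0$ and a positive left derivative at $\sigma_k$. Hence $0<\sigma_{k+1}<\sigma_k$ for all $k$.
\end{proof}

For the Euclidean norm the construction gives $\chi(t)=\lambda(\sqrt{1+t^2}-1)$ and $\sigma_{k+1}\ge\tau_k\sigma_k/(\tau_k+\lambda)$. If $\tau_k$ has a positive limit, the convergence is then no faster than linear. So the superlinear rates also fail for general $q_1$.

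\section{Conclusion}
We have shown that the inexact PPMM algorithm always converges Q-quadratically for tuning-free robust regression with the SCAD or MCP regularizer. More generally, a polyhedral convex part and a lower bound on the objective give superlinear convergence of the values, and finite termination under exact solves. Neither bounded iterates nor the KL property is needed. The examples show that the quadratic rate and the admissible order of decay of the proximal parameters are sharp. The rates are asymptotic, and we have not bounded the number of iterations before the quadratic phase begins.

\end{document}
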